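# Memorizing diffusion models are optimal for hypothesis testing, once calibrated

Claude

*Autonomous unpublished manuscript*

## Abstract

A direct way to test whether data came from a given diffusion model is to fine-tune the model on them and record how far the training loss falls. With unrestricted capacity, the fine-tuned model is the empirical score, which memorizes the sample. We determine the separation rate of this test in total variation against $\alpha$-Hölder alternatives in dimension $d$. For every smooth, positive, non-uniform null, the likelihood-weighted loss with the best stopping time has the exact rate $n^{-2\alpha/\max\{4\alpha+d,\ \alpha+2d,\ 2\alpha+2d-4\}}$. It is therefore minimax optimal if and only if $\alpha\ge\max\{d/3,\ d/2-2\}$. The best monotone weighting of the noise levels is optimal if and only if $\alpha\ge d/4$, and below that threshold its exponent is $3\alpha/(4\alpha+2d)$. Both failures come from a single linear statistic determined by the null. After it is subtracted, the loss drop is minimax optimal in Fisher divergence and in total variation, for all $\alpha$ and $d$. This holds even at noise levels where the fine-tuned model is asymptotically singular to the data distribution.

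## 1 Introduction

The paper *Diffusion models are optimal for hypothesis testing*, cited here as [DM], found the minimax rate for detecting a positive Fisher divergence between noised densities. It then integrated over noise levels to obtain an optimal test in total variation. That test uses a fitted score only at noise levels $t\ge1$. At the smaller levels, which determine the rate, it uses $U$-statistics for quadratic upper bounds on the divergence.

We ask how well the trained diffusion model itself performs. If the null model is correct, further training should improve its loss only by overfitting, and a larger improvement is evidence against it. This is the likelihood ratio principle applied to the denoising loss.

### 1.1 Background on denoising score matching

We work on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$ with $d$ fixed, which avoids boundary layers. The forward process is Brownian motion. Its kernel $\varphi_t$ is the periodization of the $N(0,tI)$ density $\phi_t$. Given independent $X_1,\dots,X_n\sim f$ with $n\ge2$, and a null density $f_0$, put

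$$p_t=\varphi_t*f,\qquad p_{0,t}=\varphi_t*f_0,\qquad \hat p_t=\frac1n\sum_{i=1}^n\varphi_t(\cdot-X_i).$$

Let $s_t,s_{0,t},\hat s_t$ be the gradients of their logarithms. The training loss of a vector field $s$ is

$$\mathcal L_t(s)=\frac1n\sum_{i=1}^n\int|s(x)-\nabla\log\varphi_t(x-X_i)|^2\,\varphi_t(x-X_i)\,dx .$$

It is minimized by $\hat s_t$ (Vincent, 2011), and training lowers it by

$$\widehat{\mathbb F}_t:=\mathcal L_t(s_{0,t})-\min_s\mathcal L_t(s)=\int|\hat s_t-s_{0,t}|^2\,\hat p_t .$$

Unlike the high-noise plug-in of [DM], this quantity is weighted by $\hat p_t$ and involves no clipping. De Bruijn's identity gives the total drop above a stopping time $\tau\in(0,1]$:

$$\Lambda_\tau:=\frac12\int_\tau^\infty\widehat{\mathbb F}_t\,dt=\mathrm d_{\rm KL}(\hat p_\tau\,\|\,p_{0,\tau}).\tag{1}$$

The unit weight in (1) is the likelihood weighting, and it is also the aggregation rule of [DM]. More generally, a *monotone weighting* is a nonzero, nondecreasing, right-continuous function $w$ that vanishes near $0$ and is constant on $[1,\infty)$. Its loss drop is

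$$T_w:=\frac12\int_0^\infty w(t)\,\widehat{\mathbb F}_t\,dt=\int_{(0,1]}\Lambda_t\,dw(t).$$

Kingma & Gao (2023) singled out monotone weightings through this representation.

### 1.2 Hypothesis testing

Fix $0<c_0<1<C_0$ and $\alpha,L>0$. Following [DM], let $\mathcal F$ be the set of densities with $c_0\le f\le C_0$. Let $f_0\in\mathcal F$, and set

$$\mathcal F_\alpha=\{f\in\mathcal F:\|f-f_0\|_{C^\alpha}\le L\},\qquad \mathbb F_t(f\,\|\,f_0)=\int|s_t-s_{0,t}|^2\,p_{0,t}.$$

We write $P_0,E_0$ for probability and expectation under the null. The risk of a statistic $T$ is

$$\mathcal R(T,\varepsilon)=\inf_I\Big\{P_0(T\notin I)+\sup_{f\in\mathcal F_\alpha:\ \mathrm d_{\rm TV}(f,f_0)\ge\varepsilon}P_f(T\in I)\Big\}.$$

The infimum is over intervals $I$, so one-sided and two-sided tests with arbitrary critical values are allowed. Over all tests, the minimax separation rate is $n^{-2\alpha/(4\alpha+d)}$ (Ingster & Suslina, 2003; Arias-Castro et al., 2018).

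**Question 1.** *What separation rate does the loss drop attain, and can a different weighting improve it?*

When $\alpha<d/4$, the minimax rate requires resolving scales far below the spacing $n^{-1/d}$ of the data. At those scales $\hat p_\tau$ is a sum of nearly disjoint spikes.

**Question 2.** *Can a model that has memorized its data still yield an optimal test?*

### 1.3 Main contributions

Some of our results use the following condition.

**Assumption 1.** *The null $f_0$ is $C^\infty$, is not constant, and satisfies $c_0<f_0<C_0$.*

Under Assumption 1, the answers are as follows.

| Statistic | Separation rate | Minimax optimal exactly when |
|---|---|---|
| $\Lambda_\tau$, best $\tau$ (Theorem 3) | $n^{-2\alpha/\max\{4\alpha+d,\ \alpha+2d,\ 2\alpha+2d-4\}}$ | $\alpha\ge\max\{d/3,\ d/2-2\}$ |
| $T_w$, best monotone $w$ (Theorem 4) | $n^{-2\alpha/(4\alpha+d)}\vee n^{-3\alpha/(4\alpha+2d)}$ | $\alpha\ge d/4$ |
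| Calibrated drop (Theorem 2) | $n^{-2\alpha/(4\alpha+d)}$ | always |

The first and third rates are sharp up to constants. So is the second when $\alpha\ge d/4$; for $\alpha<d/4$ our lower bound matches up to a factor $n^{o(1)}$. The calibrated drop needs no smoothness of $f_0$, and it also attains the optimal rate in Fisher divergence (Theorem 1). For the uniform null the calibration vanishes, so $\Lambda_\tau$ itself is always optimal. The customary reduction to a uniform null would therefore hide the first two rows.

Quadratic statistics are already known to attain the minimax rate, including Gaussian kernel statistics (Li & Yuan, 2024). Less is known for divergences between smoothed empirical measures. Sreekumar et al. (2022) derive the limit law of (1) at fixed $\tau$. The closest result we know is due to English et al. (2026). They prove optimality of a plug-in Jensen–Shannon statistic along a generative path, using a designed noise and assuming smoothness above $3d/4$. They note that this condition is only sufficient. Their problem has two samples and no lower bound on the densities, so our theorems do not contain theirs. For the diffusion loss with ordinary Gaussian noise, we obtain necessary and sufficient conditions, the rates when those conditions fail, and a correction that works at every smoothness.

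The mechanism has classical relatives in multinomial testing. The likelihood ratio test is unbiased for equal cell probabilities (Cohen & Sackrowitz, 1975), while chi-squared tests can be severely biased in sparse tables with unequal probabilities (Haberman, 1988). Removing a linear term from Pearson's statistic goes back at least to Zelterman (1987). Our correction is the Hájek projection. We analyze it through a Laplace representation of the logarithm, a device developed for information measures by Merhav & Sason (2020).

We treat $\alpha$ as known and the training as exact. Computation and non-monotone weightings are not addressed.

## 2 Testing in Fisher divergence

Write $g=f-f_0$, with Fourier coefficients $g[\xi]$ for $\xi\in2\pi\mathbb Z^d$. An unmarked norm of a function on $\mathbb T$ is the $L^2$ norm. Implicit constants may depend on $d,\alpha,L,c_0,C_0$, on an auxiliary order $m$, and, under Assumption 1, on $f_0$. For $0<t\le1$ define

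$$\lambda_t=nt^{d/2},\qquad \ell_t=\lambda_t\wedge1,\qquad \sigma_t=\frac1{nt^{d/4}},\qquad v_t=\sigma_t\sqrt{\ell_t}=\frac1{\sqrt{n(\lambda_t\vee1)}}.$$

Up to a constant, $\lambda_t$ is the expected number of observations within distance $\sqrt t$ of a point. Note that $\sigma_t\ge v_t\ge1/n$.

### 2.1 Calibration

Define

$$\beta_t(y)=n\big(E_0[\Lambda_t\mid X_1=y]-E_0\Lambda_t\big),\qquad \widetilde\Lambda_t=\Lambda_t-E_0\Lambda_t-\frac1n\sum_{i=1}^n\beta_t(X_i).$$

Thus $\beta_t(y)/n$ is the extra drop expected when $y$ is trained on together with $n-1$ draws from the null model. It depends only on $f_0,n,t$. Put $D_t(f)=E_f\widetilde\Lambda_t$, so that

$$E_f\Lambda_t-E_0\Lambda_t=\langle\beta_t,g\rangle+D_t(f).\tag{2}$$

**Proposition 1.** *For all $f\in\mathcal F$, $t\le1$ and $m\ge0$,*

$$\ell_t\|\varphi_{2t}*g\|^2\ \lesssim\ D_t(f)\ \lesssim\ \ell_t\sum_\xi(1+t|\xi|^2)^{-m}|g[\xi]|^2 .$$

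**Proposition 2.** *For all $f\in\mathcal F$ and $t\le1$,*

$$\operatorname{Var}_f\widetilde\Lambda_t\lesssim\ell_t^2\sigma_t^2+\frac{\ell_tD_t(f)}n .$$

Both are proved in Appendix B. Memorization shrinks the signal by the factor $\ell_t$, but after calibration it shrinks the noise by the same factor.

### 2.2 The optimal test

**Theorem 1.** *Let $t\le1$, $\eta\in(0,1)$ and $\varepsilon_t^2=\frac1{nt^{1+d/4}}\wedge\frac1t$. There are $C_\eta,C_\eta'$ such that the test which rejects when $\widetilde\Lambda_{t/4}>C'_\eta\ell_t\sigma_t$ has total error at most $\eta$ against*

$$\{f\in\mathcal F:\mathbb F_t(f\,\|\,f_0)\ge C_\eta\varepsilon_t^2\}.$$

*Under Assumption 1, and for $t$ below a constant, every test has total error at least $1-\eta$ if $C_\eta$ is replaced by a small enough $c_\eta>0$.*

For $d=1$ this is the rate found in [DM].

## 3 Testing in total variation distance

### 3.1 Optimality under memorization

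**Theorem 2.** *Let $\tau=n^{-4/(4\alpha+d)}$. For each $\eta>0$ there is $C_\eta$ such that, for every $f_0\in\mathcal F$,*

$$\mathcal R\big(\widetilde\Lambda_\tau,\ C_\eta n^{-2\alpha/(4\alpha+d)}\big)\le\eta .$$

If $f_0$ is uniform, translation invariance gives $\beta_\tau=0$, and the theorem applies to $\Lambda_\tau$.

If $\alpha<d/4$, then $\lambda_\tau\to0$. Let $R\to\infty$ slowly. The balls of radius $R\sqrt\tau$ around the data carry almost all the mass of $\hat p_\tau$ and have vanishing total volume. Hence $\mathrm d_{\rm TV}(\hat p_\tau,f)\to1$, and Theorem 2 answers Question 2 affirmatively.

### 3.2 Aggregation with unit weights

Without calibration, the linear term in (2) matters. Its size is governed by

$$b_t=1\wedge\big(\lambda_t^{-2}+t/\lambda_t\big).$$

**Proposition 3.** *Under Assumption 1, the following hold for $t\le1$.*

1. *$\|\beta_t\|_\infty\lesssim b_t+1/n\lesssim(\lambda_t\vee1)^{-1}$.*
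2. *For each $m$, the Sobolev norm satisfies $\|\beta_t\|_{H^m}\lesssim\sqrt n\,v_t$.*
3. *If $\lambda_t\le1$, then $\beta_t+\log f_0$ is uniformly within $O(\lambda_t+t)$ of a constant.*
4. *Suppose $t_n\to0$ and $nb_{t_n}\to\infty$. Then there is a fixed $q\in C^\infty$ with $\int q=0$ such that $\langle\beta_{t_n},q\rangle\le-b_{t_n}$ along a subsequence.*

The proof is in Appendix D. The two terms of (2) can cancel when $\|g\|\lesssim b_\tau$. This suggests minimizing $\tau^{\alpha/2}+\sqrt{\sigma_\tau}+b_\tau$ over $\tau$, and the next theorem confirms the resulting rate.

**Theorem 3.** *Suppose Assumption 1 holds. Put*

$$\nu=\max\{4\alpha+d,\ \alpha+2d,\ 2\alpha+2d-4\},\qquad \tau_*=n^{-4/\nu},\qquad \rho_n=n^{-2\alpha/\nu}.$$

*For each $\eta>0$ there is $C_\eta$ with $\mathcal R(\Lambda_{\tau_*},C_\eta\rho_n)\le\eta$. Conversely, if $\varepsilon_n=o(\rho_n)$, then*

$$\inf_{0<\tau\le1}\mathcal R(\Lambda_\tau,\varepsilon_n)\to1 .$$

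### 3.3 Aggregation with monotone weights

The function $\beta_t$ is smooth, so the component of $g$ that causes the cancellation is visible at high noise levels. Extra weight on those levels offsets the bias. It does not remove the fluctuation of $n^{-1}\sum_i\beta_t(X_i)$, which dominates once $\lambda_t\ll1$.

**Theorem 4.** *Suppose Assumption 1 holds. Put*

$$\bar\rho_n=n^{-2\alpha/(4\alpha+d)}\vee n^{-3\alpha/(4\alpha+2d)},\qquad\tau=\bar\rho_n^{2/\alpha},$$

$$w_*(t)=\mathbb 1\{t\ge\tau\}\big(1+nv_\tau((t\wedge1)^d-\tau^d)\big).$$

*For each $\eta>0$ there is $C_\eta$ with $\mathcal R(T_{w_*},C_\eta\bar\rho_n)\le\eta$. Conversely, for each $\epsilon>0$,*

$$\inf_{w\ \mathrm{monotone}}\mathcal R(T_w,n^{-\epsilon}\bar\rho_n)\to1 .$$

For Lipschitz alternatives, for example, unit weights are optimal through dimension three and monotone weights through dimension four. From dimension five onward, no monotone weighting is optimal without calibration.

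# Appendices

## A Preliminaries

We drop the subscript $t$ when it is fixed. The sign $\equiv$ denotes equality up to an additive constant.

For $u\ge0$,

$$u\log u=\int_0^\infty\big(e^{-zu}-1+u(1-e^{-z})\big)\frac{dz}{z^2},$$

since both sides vanish at $0$ and $1$ and have second derivative $1/u$. Define

$$k_z=1-e^{-z\varphi/n},\qquad a_z=n\int k_z,\qquad \psi(u)=(1-u)^n .$$

Applying the identity to $\hat p$, and using $\int\hat p=1$, gives

$$\Lambda=\int_0^\infty\Big(\int\prod_{i=1}^n\big(1-k_z(x-X_i)\big)\,dx-e^{-z}\Big)\frac{dz}{z^2}-\frac1n\sum_{i=1}^n(\varphi*\log p_0)(X_i).\tag{3}$$

Let $\beta^f(y)=n(E_f[\Lambda\mid X_1=y]-E_f\Lambda)$, so that $\beta=\beta^{f_0}$. Taking conditional and full expectations in (3) yields

$$\beta^f\equiv\int_0^\infty k_z*\big[n+\psi'(k_z*f)\big]\frac{dz}{z^2}-\varphi*\log p_0,\tag{4}$$

$$D(f)=\int_0^\infty B_z\frac{dz}{z^2},\qquad B_z=\int\big[\psi(k_z*f)-\psi(k_z*f_0)-\psi'(k_z*f_0)\,(k_z*g)\big].\tag{5}$$

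The integrand in (4) lies between $0$ and $C_0(a_z/z)^2$. It is integrable because $a_z\le z\wedge n$.

For $f\in\mathcal F$ we have $c_0a_z/n\le k_z*f\le1\wedge(C_0a_z/n)$. On this range,

$$0\le\psi''\lesssim n^2e^{-c_0a_z},\qquad\text{and}\qquad\psi''\gtrsim n^2\ \text{ if }z\le1/C_0 .\tag{6}$$

**Lemma 1.** *We have $a_z\le z\wedge C\lambda^{3/4}z^{1/4}$. For $r>4/3$ and $c>0$,*

$$\int_0^\infty(a_z/z)^re^{-ca_z}\,dz\lesssim\ell .$$

*If $\lambda\le1$, the bound also holds with $c=0$.*

*Proof.* The first claim follows from $1-e^{-u}\le u\wedge u^{1/4}$ and $\int_{\mathbb T}\varphi_t^{1/4}\le\int_{\mathbb R^d}\phi_t^{1/4}\lesssim t^{3d/8}$. The integrand is therefore at most $1\wedge C(\lambda/z)^{3r/4}$, whose integral is $O(\lambda)$. For $c>0$ it is also at most $1\wedge Cz^{-r}$, whose integral is $O(1)$. ∎

**Lemma 2.** *Let $\mathcal D\ge0$ be a functional with $\mathcal D(f_0)=0$. Suppose a statistic $S$ and a number $r>0$ satisfy*

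$$E_f(S-\mathcal D(f))^2\le K(r^2+r\mathcal D(f))$$

*on a class containing $f_0$. For suitable $C,C'$ depending on $K$ and $\eta$, the test $\mathbb 1\{S>C'r\}$ has total error at most $\eta$ against the members with $\mathcal D(f)\ge Cr$.*

*Proof.* Take $C\ge2C'$. By Markov's inequality, the two errors are at most $K/C'^2$ and $4K(C^{-2}+C^{-1})$. ∎

## B Proofs of the upper bounds

### B.1 The mean: proof of Proposition 1

We have $0\le z\varphi/n-k_z\le(z\varphi/n)^2$ and $\int\varphi^2\lesssim t^{-d/2}$. Hence

$$\big|nk_z[\xi]/z-e^{-t|\xi|^2/2}\big|\lesssim z/\lambda .$$

So $nk_z[\xi]/z\ge\frac12e^{-t|\xi|^2/2}$ for $z\le c\,\ell e^{-t|\xi|^2/2}$, where $c\le1/C_0$ is small. By (5), (6) and Parseval's identity,

$$D(f)\gtrsim\sum_\xi|g[\xi]|^2\int_0^{1/C_0}\Big|\frac{nk_z[\xi]}z\Big|^2dz\gtrsim\ell\sum_\xi e^{-3t|\xi|^2/2}|g[\xi]|^2\ge\ell\|\varphi_{2t}*g\|^2 .$$

In the other direction, (5) and (6) give $D(f)\lesssim\sum_\xi\mu(\xi)|g[\xi]|^2$, where

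$$\mu(\xi)=\int_0^\infty|nk_z[\xi]/z|^2e^{-c_0a_z}\,dz .$$

Since $n|k_z[\xi]|\le a_z$, Lemma 1 gives $\mu(\xi)\lesssim\ell$.

To obtain decay in $\xi$, put $u=z\varphi/n$ and let $\partial$ be a coordinate derivative. For $M\ge1$, the function $\partial^Mk_z$ is a linear combination of terms

$$e^{-u}u^r\prod_{i=1}^r\frac{\partial^{j_i}\varphi}{\varphi},\qquad r\ge1,\quad j_1+\dots+j_r=M .$$

The ratio $\partial^j\varphi/\varphi$ is the conditional expectation of $\partial^j\phi_t/\phi_t$ given the position modulo $\mathbb Z^d$. Its $L^p(\varphi)$ norm is thus $O(t^{-j/2})$ for each finite $p$. Using $e^{-u}u^r\lesssim u$ and Hölder's inequality, we get $n\|\partial^Mk_z\|_1\lesssim zt^{-M/2}$.

It follows that $n|k_z[\xi]|/z\lesssim(t|\xi|^2)^{-M/2}$, and so

$$|nk_z[\xi]/z|^2\lesssim(a_z/z)^{7/4}(t|\xi|^2)^{-M/8}.$$

Lemma 1 now gives $\mu(\xi)\lesssim\ell(t|\xi|^2)^{-M/8}$. Take $M\ge8m$. ∎

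### B.2 The variance: proof of Proposition 2

Define $R_f$ by

$$\Lambda-E_f\Lambda=\frac1n\sum_i\beta^f(X_i)+R_f .\tag{7}$$

It suffices to prove

$$E_fR_f^2\lesssim\ell^2\sigma^2,\qquad\operatorname{Var}_f\big((\beta^f-\beta)(X_1)\big)\lesssim\ell D(f).\tag{8}$$

**The remainder.** We have $E_f[R_f\mid X_1]=0$. By (3), $R_f$ differs from

$$J(X)=\int_0^\infty\!\!\int G_z(x)\,k_z(x-X_1)\,k_z(x-X_2)\,dx\,\frac{dz}{z^2},\qquad G_z(x)=\prod_{i\ge3}\big(1-k_z(x-X_i)\big),$$

by a sum of functions each of which omits $X_1$ or $X_2$. Lemma 5 in Appendix E gives $E_fR_f^2\le n^2E_fJ^2$.

Now $EG_z(x)^2\le EG_z(x)\lesssim e^{-c_0a_z}$, and $X_1-X_2$ has a bounded density. Also

$$\|k_z*k_z\|\le\|k_z\|_1^{3/2}\|k_z\|_\infty^{1/2}\lesssim(a_z/n)^{3/2}(z/\lambda)^{1/2}.$$

Apply Minkowski's inequality, first over $X_3,\dots,X_n$ and then over $X_1,X_2$. With Lemma 1 this gives

$$(EJ^2)^{1/2}\lesssim\int_0^\infty e^{-c_0a_z/2}\|k_z*k_z\|\frac{dz}{z^2}\lesssim\frac{\ell}{n^{3/2}\lambda^{1/2}}=\frac{\ell\sigma}n .\tag{9}$$

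**The linear part.** For convex $\psi$,

$$|\psi'(u)-\psi'(u_0)|^2\le2\,(\max\psi'')\,\big[\psi(u)-\psi(u_0)-\psi'(u_0)(u-u_0)\big],$$

where the maximum is taken between $u_0$ and $u$. By (4), (6) and Young's inequality, $\beta^f-\beta$ differs by a constant from a function of norm at most

$$C\int_0^\infty a_ze^{-c_0a_z/2}B_z^{1/2}\frac{dz}{z^2}\lesssim\sqrt{\ell D(f)} .$$

The last step is Cauchy–Schwarz together with Lemma 1. ∎

### B.3 Calibration: upper bounds in Theorems 1 and 2

By Proposition 2, Lemma 2 applies to $S=\widetilde\Lambda_t$ with $\mathcal D=D_t$ and $r=\ell_t\sigma_t$.

For Theorem 1, use the identity

$$s_t-s_{0,t}=\frac{\nabla\varphi_t*g}{p_t}-\frac{(\varphi_t*g)\nabla p_{0,t}}{p_t\,p_{0,t}}.\tag{10}$$

Since $\|\nabla p_{0,t}\|_\infty\lesssim t^{-1/2}$, Proposition 1 gives

$$t\,\mathbb F_t(f\,\|\,f_0)\lesssim\sum_\xi(1+t|\xi|^2)e^{-t|\xi|^2}|g[\xi]|^2\lesssim\|\varphi_{t/2}*g\|^2\lesssim1\wedge\frac{D_{t/4}(f)}{\ell_t}.$$

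If $\sigma_t>1$, the alternative is empty for large $C_\eta$. Otherwise it forces $D_{t/4}(f)\gtrsim C_\eta\ell_t\sigma_t$, as Lemma 2 requires.

For $f\in\mathcal F_\alpha$, Jackson's approximation theorem gives $\sum_{|\xi|^2>1/t}|g[\xi]|^2\lesssim t^\alpha$. Combining this with Proposition 1,

$$\mathrm d_{\rm TV}(f,f_0)^2\le\|g\|^2\lesssim D_t(f)/\ell_t+t^\alpha .\tag{11}$$

In Theorem 2 we have $\tau^\alpha=\sigma_\tau$, so (11) and Lemma 2 finish the proof. ∎

### B.4 Aggregation: upper bounds in Theorems 3 and 4

Propositions 2 and 3 imply

$$\operatorname{Var}_f\Lambda_t\lesssim v_t^2+v_tD_t(f).\tag{12}$$

**Unit weights.** At $t=\tau_*$ we have $\lambda\ge1$ and $t^\alpha=\rho_n^2$. The three entries in the definition of $\nu$ give, respectively,

$$\sigma\le\rho_n^2,\qquad\lambda^{-2}\le\rho_n,\qquad t/\lambda\le\rho_n .\tag{13}$$

Each is an equality when its entry attains the maximum. Thus $\|\beta\|\lesssim\rho_n$, and (11) gives $\langle\beta,g\rangle^2\lesssim\rho_n^2(D(f)+\rho_n^2)$. By (2) and (12), Lemma 2 applies to $\Lambda-E_0\Lambda$ with $\mathcal D=D$ and $r=\rho_n^2$. Inequality (11) supplies the required separation.

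**Monotone weights.** The choice of $\tau$ solves $v_\tau/\ell_\tau=\tau^\alpha=\bar\rho_n^2$. Since $\int_0^1\sigma_tt^{d-1}dt\lesssim1/n$, we have $\int v_t\,dw_*\asymp v_\tau$. Put

$$\mathcal D=\int D_t\,dw_*,\qquad\bar\beta=\int\beta_t\,dw_* .$$

By (12), Minkowski's inequality and Cauchy–Schwarz, $\operatorname{Var}_fT_{w_*}\lesssim v_\tau^2+v_\tau\mathcal D(f)$. Proposition 3 gives $\|\bar\beta\|_{H^m}\lesssim\sqrt n\,v_\tau$ for each $m$.

Next use $\ell_t\ge t^{d/2}$ in Proposition 1. For each $\xi$, integrate over $1/(2|\xi|^2)\le t\le1/|\xi|^2$. This gives

$$\mathcal D(f)\gtrsim nv_\tau\sum_{0<|\xi|^2\le1/(2\tau)}|\xi|^{-3d}|g[\xi]|^2 .$$

Split $\langle\bar\beta,g\rangle$ at $|\xi|^2=1/(2\tau)$ and choose $m$ with $\tau^m\le1/n$. Then

$$|\langle\bar\beta,g\rangle|\lesssim\|\bar\beta\|_{H^{3d/2}}\sqrt{\frac{\mathcal D(f)}{nv_\tau}}+\tau^{m/2}\|\bar\beta\|_{H^m}\lesssim\sqrt{v_\tau\mathcal D(f)}+v_\tau .$$

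So Lemma 2 applies to $T_{w_*}-E_0T_{w_*}$ with $r=v_\tau$. For large $C_\eta$, (11) shows that $\mathcal D\ge D_\tau\gtrsim C_\eta^2v_\tau$ on the alternative. ∎

## C Lower bounds

Assumption 1 is in force throughout this appendix. We construct alternatives under which the statistic can be coupled closely to its null version. An anti-concentration bound then shows that no critical value separates the two.

### C.1 Bounds for arbitrary tests

We use Ingster's prior, as does [DM]. Given $t_0\le1$, divide $\mathbb T$ into $N=\lceil t_0^{-1/2}\rceil^d$ equal cubes. In cube $j$, place a dilated and translated copy $\chi_j$ of a fixed nonzero $\chi\in C_c^\infty((0,1)^d)$ with $\int\chi=0$. With independent uniform signs $e_j$, let

$$g=\theta\sqrt{\sigma_{t_0}\wedge1}\,\sum_{j=1}^Ne_j\chi_j .\tag{14}$$

For small $\theta$ we have $f_0+g\in\mathcal F$. Let $\bar P$ be the resulting mixture law of the sample, and let $g'$ be an independent copy of $g$. Then

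$$1+\chi^2(\bar P\,\|\,P_0)=E\Big(1+\int\frac{gg'}{f_0}\Big)^n\le\exp\big(Cn^2\theta^4\sigma_{t_0}^2/N\big)\le e^{C\theta^4}.\tag{15}$$

Moreover $\|\nabla^jg\|^2\asymp\theta^2(\sigma_{t_0}\wedge1)t_0^{-j}$. For $t\asymp t_0$, Jensen's inequality in the Fourier domain therefore gives

$$\|\varphi_t*g\|\gtrsim\|g\|,\qquad\|\nabla\varphi_t*g\|\gtrsim t^{-1/2}\|g\| .\tag{16}$$

Take $t_0=t$. Since $\nabla p_{0,t}$ is bounded under Assumption 1, (10) and (16) give $\mathbb F_t\gtrsim\theta^2\varepsilon_t^2$ for small $t$. Together with (15), this proves the lower bound in Theorem 1.

Taking $t_0=n^{-4/(4\alpha+d)}$ instead gives $\|g\|_{C^\alpha}\lesssim\theta$ and $\|g\|_1\asymp\theta n^{-2\alpha/(4\alpha+d)}$. This recovers the classical minimax lower bound, which covers Theorem 3 when $\nu=4\alpha+d$.

### C.2 Coupling and anti-concentration

Given $f$, let the pairs $(X_i,X_i')$ be independent maximal couplings of $f$ and $f_0$. For a random variable $Y$, write $\|Y\|_{\mathbb P}=(EY^2)^{1/2}$.

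**Lemma 3.** *If $f\in\mathcal F$ and $\|g\|_\infty\le\delta\le1$, then*

$$\big\|\Lambda_t(X)-\Lambda_t(X')-\langle\beta_t,g\rangle-D_t(f)\big\|_{\mathbb P}\lesssim v_t\Big(\delta^{1/4}+\sqrt{\lambda_tD_t(f)}\Big).$$

*Proof.* Subtract the two versions of (7). By (8) and Proposition 3, the difference of the linear parts has variance at most

$$\frac Cn\big(\ell D(f)+\delta\|\beta\|^2\big)\lesssim v^2\big(\lambda D(f)+\delta\big).$$

For the remainders, apply Lemma 5 to the pairs $(X_i,X_i')$. It suffices to show that $\|J(X)-J(X')\|_{\mathbb P}\lesssim\delta^{1/4}\ell\sigma/n$.

Consider first the event $(X_1,X_2)\ne(X_1',X_2')$. Restricted to this event, the laws of $X_1-X_2$ and $X_1'-X_2'$ have densities at most $2\delta$. So (9) holds there, for both $J(X)$ and $J(X')$, with an extra factor $\sqrt\delta$.

Off this event, $J(X)-J(X')$ has the form of $J$ with $G_z$ replaced by $G_z-G_z'$. Telescoping the product gives

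$$E(G_z-G_z')^2\le E|G_z-G'_z|\lesssim\min\{\delta a_z,\ e^{-c_0a_z}\}\lesssim\sqrt\delta\,e^{-c_0a_z/4}.$$

The computation in (9) then yields the extra factor $\delta^{1/4}$. ∎

**Lemma 4.** *Let $V_w=\int v_t\,dw(t)$. For every $\epsilon>0$,*

$$\sup_{w\ \mathrm{monotone}}\ \sup_{y\in\mathbb R}\ P_0\big(|T_w-y|\le n^{-\epsilon}V_w\big)\to0 .$$

*Proof.* Take any sequence of weightings, normalized so that $V_w=1$. Put $a=1/(10d)$ and $\gamma=\min\{\epsilon/3,10^{-3}\}$. Call a level *high* if $t\ge n^{-a}$, *low* if $\lambda_t\le n^{-\gamma}$, and *intermediate* otherwise. Let $V_{\rm hi},V_{\rm lo},V_{\rm int}$ be the corresponding parts of $V_w$.

**Case 1: $V_{\rm int}\ge n^{-\gamma}$.** We show that an undetectable perturbation shifts $T_w$ by more than the width of the window.

The intermediate levels span $O(\log n)$ dyadic scales. Hence some intermediate $t_0$ satisfies

$$\int_{[t_0/2,2t_0]}v_t\,dw\gtrsim n^{-\gamma}/\log n .$$

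Draw $g$ from (14) with $\theta=1/\log n$, set $f=f_0+g$, and couple the samples conditionally on $g$. Here $\sigma_{t_0}\le1$ and $\|g\|_\infty\lesssim(n\lambda_{t_0})^{-1/4}\le n^{-1/5}$.

By Proposition 1 and (16), $D_t(f)\gtrsim\theta^2\ell_t\sigma_t\gtrsim\theta^2n^{-\gamma/2}v_t$ on $[t_0/2,2t_0]$. At all other levels $D_t(f)\ge0$. Thus, for large $n$ and every choice of signs,

$$\int D_t(f)\,dw\ge n^{-2\gamma}.$$

The signs are independent, so for any $h\in L^2$,

$$E|\langle h,g\rangle|^2\lesssim\frac{\sigma_{t_0}}N\|h\|^2\lesssim\frac{t_0^{d/4}}n\|h\|^2\le n^{-1-1/40}\|h\|^2 .$$

Taking $h=\beta_t$ gives $E\langle\beta_t,g\rangle^2\lesssim n^{-1/40}v_t^2$. Taking $h$ to be each Fourier character, and using Proposition 1 with $m=d$, gives $\lambda_tED_t(f)\lesssim n^{-1/40}$. Both bounds hold for all $t\le1$. By Lemma 3 and Minkowski's inequality,

$$\Big\|T_w(X)-T_w(X')-\int D_t(f)\,dw\Big\|_{\mathbb P}\lesssim n^{-1/80}=o(n^{-2\gamma}).$$

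Therefore $T_w(X)\ge T_w(X')+3n^{-\epsilon}$ with probability tending to one. By (15), the laws of $X$ and $X'$ are at total variation distance $o(1)$. Uniformly in $y$, it follows that

$$P_0(T_w\le y+n^{-\epsilon})\le\bar P(T_w\le y+n^{-\epsilon})+o(1)\le P_0(T_w\le y-2n^{-\epsilon})+o(1).$$

This proves the claim in Case 1.

**Case 2: $V_{\rm int}<n^{-\gamma}$.** We show that $T_w$ is close to a quadratic polynomial of a nearly Gaussian vector.

Let $\mathcal H$ be the space of real trigonometric polynomials with frequencies $0<|\xi|\le n^a$. Its dimension is $K\lesssim n^{1/10}$. Let $Z\in\mathcal H$ be the Fourier truncation of $\sqrt n\,(n^{-1}\sum_i\delta_{X_i}-f_0)$. Under the null, $\|Z\|_\infty=O_P(K)$. We treat the three ranges in turn.

*High levels.* Uniformly over these levels, $\hat p_t-p_{0,t}=n^{-1/2}\varphi_t*Z+O(n^{-2})$. Expanding (1) to second order leaves an error $O(n^{-3/2}(1+\|Z\|_\infty)^3)$. Since $v_t\ge1/n$, their contribution to $T_w$ is $Q(Z)+O_P(n^{-1/5})$, where

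$$Q(h)=\frac1{2n}\int_{\rm high}\int\frac{(\varphi_t*h)^2}{p_{0,t}}\,dx\,dw(t).$$

*Intermediate levels.* By (12), they contribute a constant plus $O_P(n^{-\gamma})$.

*Low levels.* Here $v_t=n^{-1/2}$ and $t\le n^{-2/d}$. By (7), (8) and part 3 of Proposition 3, they contribute a constant plus

$$-V_{\rm lo}\langle\log f_0,Z\rangle+O_P(n^{-\gamma/2}+n^{-2/d}).$$

We have used the smoothness of $\log f_0$ to discard its frequencies above $n^a$.

Altogether, for some $c>0$,

$$T_w\equiv\Pi(Z)+O_P(n^{-c}),\qquad\Pi=Q-V_{\rm lo}\langle\log f_0,\cdot\rangle .$$

The polynomial $\Pi$ is convex, so its sublevel sets are convex. The covariance of $Z$ lies between $c_0I$ and $C_0I$, and $Z$ is a normalized sum of i.i.d. vectors of norm $O(\sqrt K)$. Let $Z'$ be a centered Gaussian vector with the same covariance. By Lemma 6(i), the distribution functions of $\Pi(Z)$ and $\Pi(Z')$ differ by $O(K^{7/4}/\sqrt n)=o(1)$.

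The linear and quadratic parts of $\Pi(Z')$ are uncorrelated, and $\log f_0$ is not constant. Hence

$$\operatorname{Var}\Pi(Z')\gtrsim\|Q\|_{\rm HS}^2+V_{\rm lo}^2 .$$

Choose a dyadic block $A$ of high levels, all comparable to some high $t_0$, with $\int_Av_t\,dw\gtrsim V_{\rm hi}/\log n$. The frequencies $0<|\xi|\le2\pi t_0^{-1/2}$ span a subspace of $\mathcal H$ of dimension $\asymp t_0^{-d/2}$. On this subspace, $Q(h)\gtrsim n^{-1}\|h\|^2\int_Adw$. Therefore

$$\|Q\|_{\rm HS}\gtrsim\sigma_{t_0}\int_Adw\gtrsim V_{\rm hi}/\log n .$$

Since $V_{\rm hi}+V_{\rm lo}\to1$, the standard deviation of $\Pi(Z')$ is $\gtrsim1/\log n$. By Lemma 6(ii), every interval of polynomially small length has probability $o(1)$, uniformly in its position. This proves the claim in Case 2. ∎

Lemma 4 and Markov's inequality give the criterion we need. For any fixed $c>0$,

$$\|T_w(X)-T_w(X')\|_{\mathbb P}\lesssim n^{-c}V_w\quad\Longrightarrow\quad\sup_I\big|P_f(T_w\in I)-P_0(T_w\in I)\big|\to0 .\tag{17}$$

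### C.3 Unit weights: lower bound in Theorem 3

By Appendix C.1, we may assume $\nu>4\alpha+d$. Fix a sequence $\tau=\tau_n$. It suffices to show that every subsequence has a further subsequence along which the risk tends to one.

One of the last two inequalities in (13) is an equality. So either $\lambda_\tau^{-2}=\rho_n(\tau/\tau_*)^{-d}$, or $d>4$ and $\tau/\lambda_\tau=\rho_n(\tau/\tau_*)^{1-d/2}$. In both cases,

$$b_\tau\ge\rho_n(1+\tau/\tau_*)^{-d}.\tag{18}$$

Put $\delta=5\varepsilon_n$ and $\zeta=2\pi\lceil\tau_*^{-1/2}\rceil$. Let $g_1(x)=\delta\cos(\zeta x_1+\vartheta)$, with the phase chosen so that $\langle\beta_\tau,g_1\rangle=0$. Then $\|g_1\|_{C^\alpha}\lesssim\delta/\rho_n\to0$.

For a large fixed $m\ge2d$, let $\bar\delta=\delta(1+\tau/\tau_*)^{-m/2}$. By (18), $\bar\delta=o(b_\tau)$. For a fixed smooth $q$ with $\int q=0$, consider

$$f_u=f_0+g_1+uq,\qquad0\le u\le\bar\delta .$$

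For large $n$ these densities lie in $\mathcal F_\alpha$. The Fourier coefficient at $(\zeta,0,\dots,0)$ shows that $\mathrm d_{\rm TV}(f_u,f_0)\ge(1/4-o(1))\delta\ge\varepsilon_n$. Proposition 1 gives $D_\tau(f_u)\lesssim\bar\delta^2$. Since $\lambda_\tau b_\tau\le2$, it follows that $\lambda_\tau D_\tau(f_u)\lesssim\delta$.

It remains to choose $u$ so that the mean shift

$$\Delta(u)=u\langle\beta_\tau,q\rangle+D_\tau(f_u)$$

is negligible. After passing to a subsequence, one of two cases holds throughout.

*Suppose $\tau/\tau_*\ge n^{1/(2\nu)}$.* Take $u=0$. If $m$ is large enough, then $0\le\Delta(0)\lesssim n^{-2}\le v_\tau/n$.

*Suppose $\tau/\tau_*<n^{1/(2\nu)}$.* Then $\tau\to0$. Since $\rho_n\ge n^{-1/2}$ and $\nu>2d$, (18) gives $b_\tau\gtrsim n^{-3/4}$. Take $q$ and a further subsequence from part 4 of Proposition 3. For large $n$,

$$\Delta(0)\ge0,\qquad\Delta(\bar\delta)\le-b_\tau\bar\delta+C\bar\delta^2<0 .$$

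By continuity, we can choose $u$ with $\Delta(u)=0$.

In both cases Lemma 3 gives $\|\Lambda_\tau(X)-\Lambda_\tau(X')\|_{\mathbb P}\lesssim\rho_n^{1/4}v_\tau$. Criterion (17), with $w=\mathbb 1\{t\ge\tau\}$, shows that the risk tends to one. ∎

### C.4 Monotone weights: lower bound in Theorem 4

Let $\tau$ be as in the theorem, and take

$$g(x)=4n^{-\epsilon}\bar\rho_n\cos\big(2\pi\lceil\tau^{-1/2}\rceil x_1\big).$$

For large $n$, the density $f=f_0+g$ lies in $\mathcal F_\alpha$ and satisfies $\mathrm d_{\rm TV}(f,f_0)\ge n^{-\epsilon}\bar\rho_n$.

The ratio $\ell_t/v_t=\min\{nt^{d/4},\ n^{3/2}t^{d/2}\}$ equals $\bar\rho_n^{-2}$ at $t=\tau$. It is therefore at most $\bar\rho_n^{-2}(1+t/\tau)^{d/2}$ for every $t\le1$. Proposition 1 and the bound $\lambda_tv_t\le1$ give

$$D_t(f)\lesssim n^{-2\epsilon}v_t,\qquad\lambda_tD_t(f)\lesssim n^{-2\epsilon}.$$

Part 2 of Proposition 3, with $m$ large, gives $|\langle\beta_t,g\rangle|\lesssim\tau^{m/2}\sqrt n\,v_t\le v_t/n$.

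By Lemma 3, there is $c>0$ such that $\|\Lambda_t(X)-\Lambda_t(X')\|_{\mathbb P}\lesssim n^{-c}v_t$ for all $t\le1$. Integrate against $dw$ and apply (17). The same alternative works for every monotone $w$. ∎

## D The linear term: proof of Proposition 3

### D.1 An expansion for $\lambda\ge1$

Let $\kappa_j=\int\phi_1^j=(2\pi)^{-(j-1)d/2}j^{-d/2}$, and put

$$\kappa=\frac{\kappa_3}6-\frac{\kappa_2^2}4=\frac{3^{-d/2-1}-2^{-d-1}}{2(2\pi)^d}.$$

This constant is negative for $d\le2$ and positive for $d\ge3$. We claim that, uniformly on $\mathbb T$ and over $t\le1$ with $\lambda\ge1$,

$$\beta_t\equiv\frac{\kappa_2t}{4\lambda}\,\frac{\Delta\log f_0}{f_0}+\frac{\kappa}{\lambda^2f_0^2}+O\Big(\frac{t^2}\lambda+\frac t{\lambda^2}+\frac1{\lambda^{5/2}}+\frac1n\Big).\tag{19}$$

In this appendix $\Delta$ denotes the Laplacian.

Add the contribution of $X_1=y$ to $\hat p$ gradually, and use $(u\log u)'=1+\log u$. This gives

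$$\beta(y)\equiv\int\varphi(x-y)\int_0^1E_0\log(1+U)\,dr\,dx,\tag{20}$$

where $U=W+h-1/n$ and

$$W=\frac1{np_0(x)}\sum_{i\ge2}\big(\varphi(x-X_i)-p_0(x)\big),\qquad h=\frac{r\varphi(x-y)}{np_0(x)} .$$

The summands of $W$, the variance of $W$, and $h$ are all $O(1/\lambda)$. Rosenthal's inequality gives $E|U|^j\lesssim\lambda^{-j/2}$ for each fixed $j\ge2$.

Replace $\log(1+U)$ by its Taylor polynomial of degree four. On $\{U\ge-1/2\}$ the error is $O(|U|^5)$. On the complement it is $O(U^6(1+\log_+(1/h)))$, because $1+U\ge h$. With $|x-y|$ the distance on the torus, $1/h\lesssim\lambda r^{-1}e^{|x-y|^2/(2t)}$. So the total error in (20) is

$$O\big(\lambda^{-5/2}+\lambda^{-3}(1+\log\lambda)\big)=O(\lambda^{-5/2}).$$

Put $K_j=\varphi^j/n^{j-1}$ and $M_j=(K_j*f_0)/p_0^j$. Up to $O(\lambda^{-3}+1/n)$, the first four moments of $U$ are

$$h,\qquad M_2+h^2,\qquad M_3+3hM_2,\qquad3M_2^2 .$$

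Substitute these into (20). Up to a constant and $O(\lambda^{-5/2}+1/n)$, the function $\beta$ equals

$$\frac12\Big[K_2*\frac1{p_0}-\varphi*M_2\Big]+\Big[-\frac16K_3*\frac1{p_0^2}+\frac13\varphi*M_3+\frac12K_2*\frac{M_2}{p_0}-\frac34\varphi*M_2^2\Big].\tag{21}$$

On the centered unit cube, $|\varphi_t-\phi_t|\lesssim e^{-c/t}$. Also $\phi_t^j=\kappa_jt^{-(j-1)d/2}\phi_{t/j}$. Hence, for smooth $F$,

$$K_j*F=\kappa_j\lambda^{1-j}\Big(F+\frac t{2j}\Delta F+O(t^2\|F\|_{C^4})\Big).$$

In particular,

$$K_2*\frac1{p_0}=\frac{\kappa_2}\lambda\Big(\frac1{f_0}-\frac t2\frac{\Delta f_0}{f_0^2}+\frac t4\Delta\frac1{f_0}+O(t^2)\Big),$$

$$\varphi*M_2=\frac{\kappa_2}\lambda\Big(\frac1{f_0}-\frac{3t}4\frac{\Delta f_0}{f_0^2}+\frac t2\Delta\frac1{f_0}+O(t^2)\Big).$$

Since $\Delta f_0/f_0^2-\Delta(1/f_0)=2(\Delta\log f_0)/f_0$, half the difference of these expressions gives the first term of (19). The second bracket in (21) equals

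$$\frac1{\lambda^2f_0^2}\Big(-\frac{\kappa_3}6+\frac{\kappa_3}3+\frac{\kappa_2^2}2-\frac{3\kappa_2^2}4\Big)+O\Big(\frac t{\lambda^2}\Big).$$

This proves (19).

### D.2 Parts 1–3

For $\lambda\le1$, Lemma 1 bounds the integral in (4) by $O(\lambda)$. Also $\varphi*\log p_0=\log f_0+O(t)$. This proves part 3. Part 1 follows from part 3, (19) and $\int\beta f_0=0$.

For part 2, differentiate (4), placing all derivatives on $f_0$. A derivative of order $j\ge1$ of $(1-k_z*f_0)^{n-1}$ is bounded by

$$C\sum_{r=1}^ja_z^re^{-c_0a_z}\lesssim a_ze^{-c_0a_z/2}.$$

The corresponding derivative of the integral in (4) is thus at most $C\int(a_z/z)^2e^{-c_0a_z/2}dz\lesssim1$. Hence $\|\beta\|_{H^{2m}}\lesssim1$. By interpolation and part 1,

$$\|\beta\|_{H^m}^2\le\|\beta\|\,\|\beta\|_{H^{2m}}\lesssim(\lambda\vee1)^{-1}=nv^2 .$$

### D.3 Part 4

Pass to a subsequence along which $\lambda\to\lambda_\infty\in[0,\infty]$.

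*Suppose $\lambda_\infty=\infty$.* Let $q=f_0\,(\log f_0-\int f_0\log f_0)$. The error in (19) is $o(b)$, so

$$\langle\beta,q\rangle=-\frac{\kappa_2t}{4\lambda}\int|\nabla\log f_0|^2+\frac\kappa{\lambda^2}\operatorname{Cov}_{f_0}\big(\log f_0,\,f_0^{-2}\big)+o(b).$$

Because $f_0$ is not constant, the integral is positive and the covariance is negative. For $d\ge3$ we have $\kappa>0$, so the two terms have the same sign. For $d\le2$ we have $t/\lambda\le1/n=o(b)$ and $\kappa\ne0$. In either case $|\langle\beta,q\rangle|\gtrsim b$ with an eventually fixed sign. A constant multiple of $q$ has the required property.

*Suppose $\lambda_\infty<\infty$.* Rescaling gives, for each $z$,

$$a_z\to A(z):=\lambda_\infty\int_{\mathbb R^d}\big(1-e^{-z\phi_1/\lambda_\infty}\big),$$

with $A=0$ if $\lambda_\infty=0$. Since $0\le nk_z\le z\varphi_t$ and $t\to0$, we have $nk_z*F\to A(z)F$ uniformly for each continuous $F$. Lemma 1 permits dominated convergence in (4). Up to additive constants, $\beta$ therefore converges uniformly to $\Gamma(f_0)$, where

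$$\Gamma(u)=\int_0^\infty A(z)\big(1-e^{-uA(z)}\big)\frac{dz}{z^2}-\log u .$$

The function $\Gamma$ is analytic on $(0,\infty)$ and tends to $+\infty$ as $u\to0$. So it is not constant on any interval. The range of $f_0$ is a nondegenerate interval, and hence $\Gamma(f_0)$ is smooth and not constant. Take $q$ to be a sufficiently large negative multiple of $\Gamma(f_0)-\int\Gamma(f_0)$. ∎

## E Auxiliary tools

**Lemma 5** (second-order Efron–Stein inequality). *Let $S$ be a symmetric, square-integrable function of i.i.d. $Y_1,\dots,Y_n$ with $E[S\mid Y_1]=0$. If $S-J$ is a sum of square-integrable functions, each omitting $Y_1$ or $Y_2$, then $ES^2\le\binom n2EJ^2$.*

*Proof.* Let $E_i$ integrate out $Y_i$. Every nonzero Hoeffding component of $S$ involves at least two indices, so

$$ES^2\le\binom n2E\big((I-E_1)(I-E_2)S\big)^2 .$$

The operator $(I-E_1)(I-E_2)$ is an orthogonal projection, and it annihilates $S-J$. ∎

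**Lemma 6.** *There is an absolute constant $C$ for which the following hold.*

*(i) (Bentkus, 2003.) Let $Y_1,\dots,Y_n\in\mathbb R^K$ be i.i.d. and centered, with identity covariance. For every convex set $A$,*

$$\Big|P\Big(n^{-1/2}\sum_iY_i\in A\Big)-P\big(N(0,I)\in A\big)\Big|\le\frac{CK^{1/4}E|Y_1|^3}{\sqrt n}.$$

*(ii) (Carbery & Wright, 2001.) Let $Z'$ be a nondegenerate Gaussian vector, and let $\Pi$ be a nonzero polynomial of degree at most two. For all $r>0$,*

$$P\big(|\Pi(Z')|\le r\,(E\Pi(Z')^2)^{1/2}\big)\le C\sqrt r .$$
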